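# What particle labels are worth in learning interacting particle systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potentials of an interacting particle system can be learned from unlabeled snapshots, but removing the labels discards information. We ask how many unlabeled samples replace one labeled sample. For a gradient system in equilibrium with convex energy, we prove that the labeled Fisher information matrix is at most $3/2$ times the unlabeled one. This constant does not depend on the particle number, the dimension, the noise level, the time step or the basis functions, and it cannot be lowered to $1.24$. If the Hessian of the energy is only bounded below by $-\kappa$, the worst-case factor has exact order $1+\kappa\Delta t$. Out of equilibrium no such bound holds, even in a harmonic trap. As an application, the equilibrium covariance of the trapezoidal self-test estimator exceeds the exact labeled Cramér–Rao bound by at most a factor $1+O(\Delta t^3)$.

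## 1 Introduction

Tracking particles between frames is often harder than recording more frames. Choosing between the two requires an exchange rate between labeled and unlabeled data.

Specifically, consider $N$ particles in $\mathbb R^d$ with external potential $V$, even interaction potential $\Phi$ and known noise level $\sigma>0$:
$$
d\mathbf X_t=-\nabla U(\mathbf X_t)\,dt+\sigma\,d\mathbf W_t,\qquad
U(x)=\sum_iV(x^i)+\frac1{2N}\sum_{i\ne j}\Phi(x^i-x^j).\tag{1.1}
$$
We observe $M$ independent copies at the times $t_\ell=\ell\Delta t$, $0\le\ell\le L$. The *labeled* data are the vectors $\mathbf X_{t_\ell}$. The *unlabeled* data are the empirical distributions $\mu^N_{t_\ell}=N^{-1}\sum_i\delta_{X^i_{t_\ell}}$.

Wei and Lu [16] estimate $(V,\Phi)$ from unlabeled data by a quadratic self-test loss. In their experiments it outperforms a labeled likelihood estimator at large $\Delta t$. That benchmark uses the Euler scheme and is biased, so the comparison does not reveal what the labels themselves contain. The exact likelihoods are hard to compare. The labeled one is an implicit transition density on $\mathbb R^{Nd}$, and the unlabeled one sums this density over $N!$ matchings.

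In this work we compare their Fisher information matrices without evaluating either. In equilibrium, if $\nabla^2U\succeq-\kappa I$ with $\kappa\ge0$, then
$$
\mathbf I_{\rm unl}\preceq\mathbf I_{\rm lab}\preceq\big(\tfrac32+6\kappa\Delta t\big)\,\mathbf I_{\rm unl}.
$$
For a convex energy, 50% more data therefore compensates for the loss of all labels, however crowded the frames are.

**Contributions.**

- We prove this bound, with a refinement showing that labels matter only for modes that relax in about one time step (Section 3).
- We compare the self-test estimator with the exact labeled Cramér–Rao bound, at small and at arbitrary $\Delta t$ (Section 3).
- We show that the best constant for convex energies lies in $(1.24,1.5]$, that the linear growth in $\kappa\Delta t$ is sharp, and that equilibrium cannot be dropped (Section 4).

### 1.1 Related work

**Self-test methods.** Self-test losses were introduced in [4], developed for finite unlabeled systems in [16], and extended to controlled systems in [15]. These works bound estimation errors. They do not bound the information carried by labels.

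**The value of labels.** The closest result we know is due to Li, Cheng and Wong [13, Proposition 4.2]. They perturb the identity transport map by one Fourier mode, for independent uniform particles on a torus. They show that the labeled information is at most twice the precision of an unlabeled statistic, and that the ratio tends to one at low and at high frequency. Their proof uses an explicit Gaussian likelihood. Our bound concerns interacting particles, nonlinear forces and all directions at once.

Information loss from unknown association in multi-object tracking is studied in [7]. Minimax rates for snapshots and trajectories of deterministic flows are compared in [17]. Our examples use an $L^2$ version of the first-order expansion of Harchaoui, Liu and Pal [6].

**Discretely observed diffusions.** The moment conditions behind the stationary self-test equations go back to Hansen and Scheinkman [5] and Kessler [9], and they also underlie score matching [8]. Kessler, Schick and Wefelmeyer [10] determine the best use of a model for the invariant law of a Markov chain. The matrix $\mathbf J$ below and the estimating function attaining it belong to that theory. What is new here is the upper bound on the full labeled information in terms of $\mathbf J$. The loss caused by discrete sampling itself is studied in [3].

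**Semigroup methods.** We use the Bakry–Émery calculus [1] and a virial identity of the kind familiar from Schrödinger equations and Schrödinger bridges [2]. Lemma A.2 is a two-time version of the semigroup proof of the reverse Poincaré inequality.

Section 2 isolates the label-free part of the score. Sections 3 and 4 state the results, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 The label-free score

### 2.1 Formulation and key properties

The rescaling $x\mapsto\sqrt2x/\sigma$ preserves Hessian bounds and Fisher information, so we take $\sigma^2=2$. We expand $V$ and $\Phi$ in finitely many basis functions, as in [16]. Then $U_\theta=\theta^\top\mathbf h$ with $\theta\in\mathbb R^K$, and each component of $\mathbf h$ has one of the forms
$$
\sum_i\psi(x^i),\qquad \frac1{2N}\sum_{i\ne j}\phi(x^i-x^j)\quad(\phi\text{ even}).
$$
Write $U=U_{\theta_*}$ for the true energy.

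**Assumption 2.1.**

- **Regularity.** The basis functions are smooth, and their derivatives of order at least two are bounded. The components of $\mathbf h$ are linearly independent modulo constants. Also $U(x)\ge c|x|-C$ for some $c,C>0$.
- **Curvature.** $\nabla^2U\succeq-\kappa I$ for some $\kappa\ge0$.
- **Equilibrium.** $\mathbf X_0$ has law $\nu\propto e^{-U}dx$.

No regularity constant enters Theorem 3.1. If $\nabla^2V\succeq-\kappa_VI$ and $\nabla^2\Phi\succeq-\kappa_\Phi I$ with $\kappa_\Phi\ge0$, one can take $\kappa=(\kappa_V+\kappa_\Phi)_+$ for every $N$.

Set $\tau=\Delta t$, $k=\kappa\tau$ and $(X,Y)=(\mathbf X_0,\mathbf X_\tau)$. Let $\mathbf I_{\rm lab}$ and $\mathbf I_{\rm unl}$ be the Fisher information matrices at $\theta_*$ of $(X,Y)$ and of $(\mu_0^N,\mu^N_\tau)$, with the initial law held fixed. The dynamics commute with permutations, so both observation sequences are Markov chains. The two data sets therefore carry the information $ML\,\mathbf I_{\rm lab}$ and $ML\,\mathbf I_{\rm unl}$.

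Inner products and norms are those of $L^2(\nu)$. Define
$$
\mathcal L_\theta=\Delta-\nabla U_\theta\cdot\nabla,\qquad \mathcal L=\mathcal L_{\theta_*},\qquad \Lambda=-\mathcal L,\qquad P_t=e^{-t\Lambda},\qquad B=\tau\Lambda/2 .
$$
The operator $\Lambda$ is self-adjoint and nonnegative, its kernel consists of the constants, and $C_c^\infty$ is a core [1]. We center $\mathbf h$ under $\nu$. For a function $g$ of $b>0$, put
$$
\mathbf G[g]=\big(\langle h_j,g(B)h_l\rangle\big)_{j,l},\qquad \mathbf A=\mathbf G[b],\qquad \mathbf J=\mathbf G[\tanh b].
$$
Both $\mathbf A$ and $\mathbf J$ are positive definite, and $\mathbf A$ is a multiple of the normal matrix in [16]. The *label-free score* is
$$
\mathbf S_0=-\tfrac12\big[\mathbf h(Y)-\mathbf h(X)+\mathbf g(X)+\mathbf g(Y)\big],\qquad \mathbf g=\tanh(B)\mathbf h .\tag{2.1}
$$
It needs no labels because $\mathbf h$ and $\mathbf g$ are permutation invariant.

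**Proposition 2.2.** *Under Assumption 2.1, the labeled score is $\mathbf S=\mathbf S_0-\mathbf R$, where $\mathbb E[\mathbf R|X]=\mathbb E[\mathbf R|Y]=0$. Moreover $\mathbb E[\mathbf S_0|X]=0$, $\mathbb E[\mathbf S_0\mathbf S_0^\top]=\mathbf J$, and*
$$
\mathbf J\preceq\mathbf I_{\rm unl}\preceq\mathbf I_{\rm lab}=\mathbf J+\mathbb E[\mathbf R\mathbf R^\top].\tag{2.2}
$$

### 2.2 Derivation of the decomposition

The Girsanov density of the path is smooth in $\theta$, and its Fisher information is finite and continuous. The path model is therefore differentiable in quadratic mean [14, Lemma 7.6], with score $-2^{-1/2}\int_0^\tau\nabla\mathbf h\cdot d\mathbf W_t$. This property passes to any statistic, whose score is the conditional expectation of the path score [12]. Itô's formula gives
$$
\mathbf S=-\tfrac12\,\mathbb E\Big[\mathbf h(Y)-\mathbf h(X)+\int_0^\tau\Lambda\mathbf h(\mathbf X_t)\,dt\ \Big|\ X,Y\Big].\tag{2.3}
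$$
This formula also holds for Gaussian initial laws. Subtracting it from (2.1), we obtain
$$
\mathbf R=\tfrac12\,\mathbb E\Big[\int_0^\tau\Lambda\mathbf h(\mathbf X_t)\,dt-\mathbf g(X)-\mathbf g(Y)\ \Big|\ X,Y\Big].\tag{2.4}
$$

Since $P_\tau=e^{-2B}$, we have $(1+P_\tau)\mathbf g=(1-P_\tau)\mathbf h$. Hence $\mathbb E[\mathbf R|X]=\mathbb E[\mathbf S_0|X]=0$, and $\mathbb E[\mathbf R|Y]=0$ by reversibility. In particular, $\mathbf R$ is orthogonal to $\mathbf S_0$.

Reversibility also makes the symmetric and antisymmetric parts of (2.1) orthogonal. Thus
$$
\mathbb E[\mathbf S_0\mathbf S_0^\top]=\tfrac12\mathbf G\big[1-e^{-2b}+(1+e^{-2b})\tanh^2b\big]=\mathbf J.
$$
Finally, the unlabeled score is the orthogonal sum $\mathbf S_0-\mathbb E[\mathbf R|\mu_0^N,\mu_\tau^N]$. This proves Proposition 2.2. ∎

## 3 Information bounds and the self-test estimator

**Theorem 3.1 (The value of labels).** *Under Assumption 2.1, for all $N$, $d$, $K$ and $\Delta t$,*
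$$
\mathbf J\preceq\mathbf I_{\rm unl}\preceq\mathbf I_{\rm lab}\preceq\big(\tfrac32+6\kappa\Delta t\big)\mathbf J.\tag{3.1}
$$
*Moreover, $\mathbf I_{\rm lab}-\mathbf J\preceq\mathbf G[r]$ for the explicit function $r$ in (A.7). It satisfies $r(b)\le b-\tanh b$ and*
$$
r(b)\le e^{2k}\Big(1+\frac k{2b}\Big)\min\Big\{\frac{4b^4}{15},\ \frac{\tanh b}2,\ \frac{2+2\log_+(2b)}b\Big\}.\tag{3.2}
$$

The inequality (3.1) passes to inverses. It therefore compares the Cramér–Rao bounds for every functional, for example for $\Phi$ when $V$ is unknown.

By (3.2), at fixed $k$ the ratio $r(b)/\tanh b$ vanishes as $b\to0$ and as $b\to\infty$. Labels thus add little for modes that relax much more slowly, or much faster, than one time step.

We next turn to estimators. For a permutation-invariant $\mathbf f:\mathbb R^{Nd}\to\mathbb R^K$, let $\widehat\theta_{\mathbf f}$ solve the label-free linear equations
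$$
\sum_{m,\ell}\Big[\mathbf h(\mathbf X^m_{t_{\ell+1}})-\mathbf h(\mathbf X^m_{t_\ell})-\frac{\Delta t}2\big(\mathcal L_\theta\mathbf f(\mathbf X^m_{t_\ell})+\mathcal L_\theta\mathbf f(\mathbf X^m_{t_{\ell+1}})\big)\Big]=0.\tag{3.3}
$$
The choice $\mathbf f=\mathbf h$ gives the trapezoidal self-test estimator of [16].

Let $\gamma$ be the least number with $\mathbf A^{-1}\mathbf G[b^2]\mathbf A^{-1}\preceq\gamma\,\mathbf G[1]^{-1}$. It does not depend on $\Delta t$. It measures the inefficiency of score matching on independent samples from $\nu$, which is studied in [11].

**Corollary 3.2 (Efficiency).** *Under Assumption 2.1, fix $L$ and $\Delta t$ and let $M\to\infty$.*

*(a) The trapezoidal self-test estimator satisfies $\sqrt{ML}(\widehat\theta_{\mathbf h}-\theta_*)\Rightarrow\mathcal N(0,\Sigma)$, where*
$$
\Sigma\preceq\big(1+\gamma(\tfrac32+6\kappa\Delta t)\big)\,\mathbf I_{\rm lab}^{-1}.
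$$
*If $\Delta t\le1$, then also $\Sigma\preceq(1+C\Delta t^3)\,\mathbf I_{\rm lab}^{-1}$, where $C$ depends on the model but not on $L$ or $\Delta t$.*

*(b) For $\mathbf f=B^{-1}\tanh(B)\mathbf h$, the limiting covariance is $\mathbf J^{-1}\preceq(\frac32+6\kappa\Delta t)\,\mathbf I_{\rm lab}^{-1}$.*

The test function in (b) depends on $\theta_*$, so (b) is an oracle statement. The estimator in (a) uses only the data.

**Remark 3.3 (Other initial laws).** If the initial law is modeled as the Gibbs law of $U_\theta$, each sample gains the information $\mathbf G[1]$, with or without labels. The comparison therefore persists.

If the initial law is exchangeable with bounded density $\varrho$ relative to $\nu$, then $P_t\varrho\to1$ boundedly in probability. The information per step then converges to $\mathbf I_{\rm lab}$ or $\mathbf I_{\rm unl}$, so (3.1) also governs long records.

The proofs are in Appendix A, and we sketch the main idea here. By (2.2), it suffices to bound $\mathbf R$. We test it against a function $F(X,Y)$ and follow $\mathbb E[F|\mathbf X_t]$ along the bridge. A virial identity expresses the pairing through the mixed derivatives of the smoothed function $F$. The curvature bound controls these derivatives in Hilbert–Schmidt norm by $\mathbb EF^2$, with no loss in the dimension.

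## 4 Boundary tests: sharpness of the bounds

Three examples test the constant, the curvature condition and the equilibrium condition. Let $C_*(k)$ be the least constant such that $\mathbf I_{\rm lab}\preceq C_*(k)\mathbf I_{\rm unl}$ for all models satisfying Assumption 2.1 with $\kappa\Delta t\le k$.

**Theorem 4.1 (Sharpness).**

*(a) $1.24<C_*(0)\le3/2$.*

*(b) There is an absolute constant $c>0$ such that $c(1+k)\le C_*(k)\le\frac32+6k$ for all $k\ge0$.*

*(c) Let $d=1$, $\Phi=0$ and $\Delta t=1$. For every $C$ there are a harmonic potential, an i.i.d. Gaussian initial law, a particle number and a smooth bounded perturbation of $V$ for which the labeled one-step information exceeds $C$ times the unlabeled one.*

**Convex test.** Part (a) uses a sinusoidal perturbation of a weak harmonic trap. In this example the lost information is asymptotic to $\frac29b^4$ as $b\to0$. The upper bound in (3.2) is $\frac4{15}b^4$, so its exponent is sharp.

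**Barrier test.** Part (b) perturbs the top of a high barrier. Labels reveal how many particles have changed wells. In unlabeled frames, crossings in opposite directions cancel.

**Resonance test.** In part (c) the cloud drifts through one period of the perturbation between frames. The leading term of the score then affects only the spread of the individual displacements.

The proofs are in Appendix B.

## 5 Conclusion

In equilibrium, the worst-case value of particle labels is determined, up to absolute constants, by the single number $\kappa\Delta t$. For a convex energy, labels add at most 50% to the Fisher information. This holds even when the matching between frames cannot be recovered.

**Limitations.** We have not determined $C_*(0)$ exactly. The comparison is local, at the level of Fisher information. It uses a gradient drift, identical particles and a known noise level. Theorem 4.1(c) shows that a bound for transient data must involve more than curvature.

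## Appendix A Proofs of the information bounds

Let $\mathcal A$ be the class of smooth functions that grow at most polynomially, together with all their derivatives. The derivatives of the drift are bounded, so differentiating the stochastic flow shows that $P_t$ preserves $\mathcal A$, with bounds locally uniform in $t$. The measure $\nu$ has exponential tails. These facts justify the differentiations and integrations by parts below. Norms of tensors are Hilbert–Schmidt norms.

Fix a finite sum $F(x,y)=\sum_af^a(x)g^a(y)$ with $f^a,g^a\in C_c^\infty$. Such functions are dense in $L^2$ of the law of $(X,Y)$. For $0\le s\le t\le\tau$, set
$$
H_{s,t}(x,y)=\sum_aP_sf^a(x)\,P_{\tau-t}g^a(y),\qquad C=\nabla_x\nabla_yH .
$$
Let $m_t,\alpha_t,\beta_t,c_t$ be the restrictions of $H,\nabla_xH,\nabla_yH,C$ to $s=t$ and $x=y$. By the Markov property and reversibility,
$$
m_t(\mathbf X_t)=\mathbb E[F(X,Y)|\mathbf X_t].
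$$
Write $\operatorname{div}_\nu\xi=\operatorname{div}\xi-\nabla U\cdot\xi$, applied row by row to matrices. Then
$$
\nabla m_t=\alpha_t+\beta_t,\qquad \dot m_t=\operatorname{div}_\nu(\alpha_t-\beta_t).\tag{A.1}
$$
For a vector field $\xi$ with components in $\mathcal A$, two integrations by parts give
$$
\|\operatorname{div}_\nu\xi\|^2=\int\Big(\sum_{i,j}\partial_i\xi_j\,\partial_j\xi_i+\xi^\top\nabla^2U\,\xi\Big)d\nu.\tag{A.2}
$$

### A.1 A virial identity and a two-time energy inequality

**Lemma A.1 (Virial identity).** *Let $e_t=\frac14(\Lambda^2m_t-\ddot m_t)$. For $w\in\mathcal A$,*
$$
\langle w,e_t\rangle=\int\nabla^2w:c_t\,d\nu .
$$
*Consequently, for every $w$ in the domain $D(\Lambda)$,*
$$
\langle w,e_t\rangle^2\le\|c_t\|^2\big(\|\Lambda w\|^2+\kappa\langle w,\Lambda w\rangle\big),\qquad
\langle w,e_t\rangle^2\le\|\operatorname{div}_\nu c_t\|^2\langle w,\Lambda w\rangle.\tag{A.3}
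$$

**Proof.** By linearity, take $m=fg$ with $\dot f=\mathcal Lf$ and $\dot g=-\mathcal Lg$. The operator $Z=2\nabla w\cdot\nabla+(\mathcal Lw)$ is skew-symmetric, and $\langle w,\dot m\rangle=\langle f,Zg\rangle$. Differentiating again,
$$
\begin{aligned}
\langle w,\ddot m\rangle&=\langle\mathcal Lf,Zg\rangle+\langle Zf,\mathcal Lg\rangle\\
&=\int\Big[\mathcal Lw\,(g\mathcal Lf+f\mathcal Lg)-4\nabla^2w(\nabla f,\nabla g)-2\nabla w\cdot\nabla(\nabla f\cdot\nabla g)\Big]d\nu\\
&=\int\Big[\mathcal Lw\,\mathcal L(fg)-4\nabla^2w(\nabla f,\nabla g)\Big]d\nu .
\end{aligned}
$$
This is the identity.

Taking $\xi=\nabla w$ in (A.2) gives $\|\nabla^2w\|^2\le\|\Lambda w\|^2+\kappa\langle w,\Lambda w\rangle$, which yields the first bound. The second follows from $\int\nabla^2w:c_t\,d\nu=-\int\nabla w\cdot\operatorname{div}_\nu c_t\,d\nu$. Both bounds extend from the core to $D(\Lambda)$. ∎

**Lemma A.2 (Two-time energy inequality).** *We have $\mathbb EF^2\ge T_1+e^{-2k}(T_2+T_3)$, where*
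$$
T_1=\int_0^\tau(\|\alpha_t\|^2+\|\beta_t\|^2)\,dt,\qquad
T_2=2\tau\int_0^\tau\|c_t\|^2dt,\qquad
T_3=2\int_0^\tau t(\tau-t)\|\operatorname{div}_\nu c_t\|^2dt .
$$

**Proof.** Write $\mathbb E_{s,t}\Psi=\mathbb E\,\Psi_{s,t}(\mathbf X_s,\mathbf X_t)$. Put $\mathcal T_x=-\partial_s+\mathcal L_x$ and $\mathcal T_y=\partial_t+\mathcal L_y$. Dynkin's formula for the process and for its reversal gives
$$
-\partial_s\mathbb E_{s,t}\Psi=\mathbb E_{s,t}\mathcal T_x\Psi,\qquad \partial_t\mathbb E_{s,t}\Psi=\mathbb E_{s,t}\mathcal T_y\Psi .
$$
Let $D=(\nabla^2U+\kappa I)^{1/2}$. If $\mathcal T_x\Psi=0$, direct differentiation gives
$$
\mathcal T_x\Psi^2=2|\nabla_x\Psi|^2,\qquad(\mathcal T_x+2\kappa)|\nabla_x\Psi|^2=2|\nabla_x^2\Psi|^2+2|D(x)\nabla_x\Psi|^2.\tag{A.4}
$$
The same identities hold in $y$. Note that $\mathcal T_xH=\mathcal T_yH=0$.

*Step 1: first derivatives.* Let $G(s,t)=\mathbb E_{s,t}H^2$, so that $G(0,\tau)=\mathbb EF^2$. By (A.4),
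$$
\partial_tG=2\mathbb E_{s,t}|\nabla_yH|^2,\qquad -\partial_s\partial_tG=4\mathbb E_{s,t}|C|^2.
$$
Integrating,
$$
G(0,\tau)-G(0,0)=2\int_0^\tau\|\beta_t\|^2dt+4\iint_{s<t}\mathbb E_{s,t}|C|^2 .
$$
The same formula holds with $G(\tau,\tau)$ and $\alpha_t$ in place of $G(0,0)$ and $\beta_t$. Averaging the two and using $G\ge0$,
$$
\mathbb EF^2\ge T_1+4e^{-2k}\iint_{s<t}\eta(s,t),\qquad \eta(s,t):=e^{2\kappa(t-s)}\mathbb E_{s,t}|C|^2.\tag{A.5}
$$

*Step 2: monotonicity.* By (A.4), $\partial_t\eta=2\chi^+$ and $-\partial_s\eta=2\chi^-$, where
$$
\begin{aligned}
\chi^+&=e^{2\kappa(t-s)}\,\mathbb E_{s,t}\big[|\nabla_yC|^2+|CD(y)|^2\big],\\
\chi^-&=e^{2\kappa(t-s)}\,\mathbb E_{s,t}\big[|\nabla_xC|^2+|D(x)C|^2\big].
\end{aligned}
$$
The integrand of $\chi^+$ is a sum of terms $|\nabla_x\Psi|^2$, with $\Psi$ a component of $\nabla_y^2H$ or of $D(y)\nabla_yH$. Each such $\Psi$ satisfies $\mathcal T_x\Psi=0$. Hence (A.4) gives $-\partial_s\chi^+\ge0$, and no derivative of $D$ is needed. Thus $\chi^+(s,t)\ge\chi^+(t,t)$. Symmetrically, $\chi^-(s,t)\ge\chi^-(s,s)$.

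Integrating $\eta$ from the diagonal in each variable now gives
$$
\eta(s,t)\ge\|c_s\|^2+2\int_s^t\chi^+(z,z)\,dz,\qquad
\eta(s,t)\ge\|c_t\|^2+2\int_s^t\chi^-(z,z)\,dz .
$$
Average these inequalities and integrate over $s<t$. With $\chi_t=(\chi^++\chi^-)(t,t)$, we get
$$
4\iint_{s<t}\eta\ge T_2+4\int_0^\tau t(\tau-t)\chi_t\,dt.\tag{A.6}
$$

*Step 3: the divergence.* On the diagonal, $\nabla c_t=\nabla_xC+\nabla_yC$. Applying (A.2) to the rows of $c_t$,
$$
\|\operatorname{div}_\nu c_t\|^2\le\|\nabla c_t\|^2+\|c_tD\|^2\le2\chi_t .
$$
Combining this with (A.5) and (A.6) proves the lemma. ∎

### A.2 The spectral bound

For $b>0$ and $s\in[0,1]$, define
$$
\varphi_b(s)=1-\frac{\cosh(b(2s-1))}{\cosh b},
$$
and set
$$
r_1=b-\tanh b,\qquad r_2=2\int_0^1\varphi_b^2\,ds,\qquad r_3=\frac1b\int_0^1\frac{\varphi_b^2}{s(1-s)}\,ds .
$$
The function $r$ is given by
$$
\frac1r=\sum_{i=1}^3\frac1{\tilde r_i},\qquad \tilde r_1=r_1,\quad \tilde r_2=e^{2k}\Big(1+\frac k{2b}\Big)r_2,\quad \tilde r_3=e^{2k}r_3.\tag{A.7}
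$$

**Proposition A.3.** $\mathbb E[\mathbf R\mathbf R^\top]\preceq\mathbf G[r]$.

**Proof.** Fix $v\in\mathbb R^K$, and put $h=v^\top\mathbf h$ and $R=v^\top\mathbf R$. For centered $u\in D(\Lambda)$, define
$$
\ell(u)=\frac12\int_0^\tau\langle\Lambda u,m_t\rangle\,dt-\frac12\langle\tanh(B)u,m_0+m_\tau\rangle .
$$
By (2.4), $\mathbb E[RF]=\ell(h)$.

Let $w_t=\Lambda^{-1}\varphi_B(t/\tau)u$. This spectral multiplier is bounded. By the spectral theorem, $w\in C^2([0,\tau];L^2)$, $w_t\in D(\Lambda^2)$, $\dot w_t\in D(\Lambda)$, and
$$
\Lambda^2w_t-\ddot w_t=\Lambda u,\qquad w_0=w_\tau=0,\qquad \dot w_0=-\dot w_\tau=\tanh(B)u .
$$
Integrating by parts in time, first once and then twice,
$$
\ell(u)=\frac12\int_0^\tau\big(\langle\Lambda w_t,\Lambda m_t\rangle+\langle\dot w_t,\dot m_t\rangle\big)dt=2\int_0^\tau\langle w_t,e_t\rangle\,dt.\tag{A.8}
$$

The first expression in (A.8), together with (A.1) and Cauchy–Schwarz, gives
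$$
\ell(u)^2\le\frac{T_1}2\int_0^\tau\big(\|\nabla\Lambda w_t\|^2+\|\nabla\dot w_t\|^2\big)dt
=\frac{T_1}2\int_0^\tau\langle\Lambda w_t,\Lambda u\rangle\,dt=T_1\langle u,r_1(B)u\rangle .
$$
Here we used $\int_0^1\varphi_b\,ds=1-\tanh(b)/b$. The second expression in (A.8), together with (A.3), gives
$$
\ell(u)^2\le\frac{2T_2}\tau\int_0^\tau\big(\|\Lambda w_t\|^2+\kappa\langle w_t,\Lambda w_t\rangle\big)dt=e^{-2k}T_2\langle u,\tilde r_2(B)u\rangle
$$
and
$$
\ell(u)^2\le2T_3\int_0^\tau\frac{\langle w_t,\Lambda w_t\rangle}{t(\tau-t)}\,dt=e^{-2k}T_3\langle u,\tilde r_3(B)u\rangle .
$$

Now split $h=u_1+u_2+u_3$ with $u_i=(r/\tilde r_i)(B)h\in D(\Lambda)$, and apply the $i$th bound to $u_i$. Cauchy–Schwarz and Lemma A.2 give
$$
\ell(h)^2\le\big(T_1+e^{-2k}(T_2+T_3)\big)\sum_i\langle h,(r^2/\tilde r_i)(B)h\rangle\le\mathbb EF^2\,\langle h,r(B)h\rangle .
$$
The functions $F$ are dense, so $\mathbb ER^2\le\langle h,r(B)h\rangle$. ∎

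**Lemma A.4 (Scalar bounds).** *The function $r$ satisfies (3.2).*

**Proof.** By (A.7), it suffices to treat $k=0$.

The function $\varphi_b$ vanishes at $0$ and $1$, and $-\varphi_b''\le4b^2$. Thus $0\le\varphi_b\le2b^2s(1-s)$, which gives $r_2\le4b^4/15$. Also $\varphi_b(s)=\varphi_b(1-s)\le1-e^{-2bs}$, so
$$
r_3=\frac2b\int_0^1\frac{\varphi_b^2}s\,ds\le\frac2b\int_0^{2b}\frac{(1-e^{-x})^2}x\,dx\le\frac{2+2\log_+(2b)}b.\tag{A.9}
$$
It remains to show that $\sum_i1/r_i\ge2\coth b$. Direct integration gives
$$
r_2=2-\frac{3\tanh b}b+\operatorname{sech}^2b .
$$

*Case $b\le3$.* Since $b\coth b-1\le b^2/3$,
$$
\frac1{r_1}-\frac1b=\frac1{b(b\coth b-1)}\ge\frac3{b^3}\ge\frac4{e^{2b}-1}=2\coth b-2 .
$$
Since $\varphi_b$ increases with $b$, we have $r_2\le r_2(3)<1.02$. Cauchy–Schwarz gives $(1-e^{-x})^2\le x/2$. Hence $\varphi_b^2\le bs$, and $r_3\le2\int_0^{1/2}(1-s)^{-1}ds=2\log2$. Therefore
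$$
\sum_i\frac1{r_i}\ge2\coth b-2+\tfrac13+0.98+0.72>2\coth b .
$$

*Case $b\ge3$.* Here $\tanh b\ge0.995$ and $b\operatorname{sech}^2b\le0.03$. Thus $r_1\le b-0.995$ and $r_2\le2-2.95/b$, which imply
$$
\frac1{r_1}+\frac1{r_2}\ge\frac12+\frac{1.73}{b-1}.
$$
The last integral in (A.9) equals $\log b+\gamma_E+2E_1(2b)-E_1(4b)$, where $\gamma_E$ is Euler's constant and $E_1(x)\le e^{-x}/x$ is the exponential integral. It is thus at most $\log b+0.58$. By the tangent line at $b=5$, this is at most $(b+6)/5$. Hence
$$
\frac1{r_3}\ge\frac52-\frac{15}{b+6}.
$$
Finally, Cauchy–Schwarz gives
$$
\frac{1.73}{b-1}+\frac{6.93}7\ge\frac{(\sqrt{1.73}+\sqrt{6.93})^2}{b+6}>\frac{15}{b+6}.
$$
Therefore $\sum_i1/r_i\ge3-0.99=2.01>2\coth3\ge2\coth b$. ∎

### A.3 Proofs of the main results

**Proof of Theorem 3.1.** Propositions 2.2 and A.3 and Lemma A.4 give everything except the last inequality in (3.1).

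Suppose first that $k\le1/2$. For $b\le1$ we have $r\le r_1\le\frac12\tanh b$, because $b\coth b\le\coth1<3/2$. For $b\ge1$, (3.2) gives
$$
r\le\tfrac12e^{5k/2}\tanh b\le\tfrac12(1+5k)\tanh b,
$$
by convexity of the exponential and $e^{5/4}<7/2$. Thus $\mathbf I_{\rm lab}\preceq(\frac32+\frac52k)\mathbf J$.

For $k>1/2$, divide the time step into $n=\lceil2k\rceil$ equal parts. Observing the intermediate configurations can only increase the information, and $\mathbf J$ increases with the time step. Hence
$$
\mathbf I_{\rm lab}(\tau)\preceq n\,\mathbf I_{\rm lab}(\tau/n)\preceq\big(\tfrac32n+\tfrac52k\big)\mathbf J(\tau/n)\preceq\big(\tfrac32+6k\big)\mathbf J(\tau).\qquad∎
$$

**Proof of Corollary 3.2.** The contribution of one sample to (3.3) is affine in $\theta$. At $\theta_*$ it has mean zero and finite variance. Its expected slope is $2L(\langle f_j,Bh_l\rangle)_{j,l}$, which equals $2L\mathbf A$ in (a) and $2L\mathbf J$ in (b). The law of large numbers and the central limit theorem give asymptotic normality.

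In (b), the contribution at $\theta_*$ is a sum of $L$ martingale differences distributed as $-2\mathbf S_0$. Its covariance is $4L\mathbf J$, which proves (b).

For (a), fix $h=v^\top\mathbf h$ and put $T=L\tau$. The contribution in this direction is
$$
h(\mathbf X_T)-h(\mathbf X_0)+\Theta,\qquad \Theta=\sum_\ell\big(Bh(\mathbf X_{t_\ell})+Bh(\mathbf X_{t_{\ell+1}})\big).
$$
By time reversal, its variance is $2\langle h,(1-P_T)h\rangle+\mathbb E\Theta^2$. Replacing $h$ by $u=B\coth(B)h$ in the endpoint terms increases this variance, since $b\coth b\ge1$.

As $\tanh(B)u=Bh$, the modified sum consists of $-2$ times the martingale differences (2.1) built from $u$. Its variance is $4L\langle u,\tanh(B)u\rangle$. Therefore
$$
\Sigma\preceq\mathbf A^{-1}\mathbf G[b^2\coth b]\,\mathbf A^{-1}.
$$
Since $b^2\coth b\le b+b^2$, we get $\Sigma\preceq\mathbf A^{-1}+\gamma\,\mathbf G[1]^{-1}$. The bound $r\le b-\tanh b$ gives $\mathbf I_{\rm lab}\preceq\mathbf A$, and clearly $\mathbf J\preceq\mathbf G[1]$. The first claim of (a) now follows from (3.1).

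For the second claim, use $\mathbf I_{\rm lab}^{-1}\succeq2\mathbf A^{-1}-\mathbf A^{-1}\mathbf I_{\rm lab}\mathbf A^{-1}$ and
$$
b^2\coth b-2b+\tanh b=(b\coth b-1)^2\tanh b\le b^5/9 .
$$
They give
$$
\Sigma-\mathbf I_{\rm lab}^{-1}\preceq\mathbf A^{-1}\mathbf G[b^5/9+r]\,\mathbf A^{-1}.
$$
The components of $\mathbf h$ lie in $\mathcal A$, so $\mathbf G[b^p]$ is $\tau^p$ times a fixed finite matrix. By (3.2), $\mathbf G[b^5/9+r]\preceq C\tau^3\mathbf A$ for $\tau\le1$. Since $\mathbf A^{-1}\preceq\mathbf I_{\rm lab}^{-1}$, the claim follows. ∎

## Appendix B Proofs for the boundary tests

All examples have $d=1$, $\Phi=0$ and independent particles. We perturb $V$ in a direction $\psi$. In this appendix $X$, $Y$, $\nu$, $\Lambda$ and the score $S$ refer to one particle. The labeled information is then $N\,\mathbb E|S|^2$.

### B.1 Many independent particles

The next lemma is an $L^2$ form of [6, Theorem 2]. We give a direct proof that needs no spectral assumptions.

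**Lemma B.1.** *Let $Z_i=(X_i,Y_i)$ be i.i.d. with a positive continuous density $q$. Let $\mathcal U$ be the $\sigma$-field generated by the two empirical distributions. Let $\Pi$ be the projection in $L^2(q)$ onto the closure of the bounded functions $f(x)+g(y)$. For centered $S\in L^2(q)$,*
$$
\lim_{N\to\infty}\frac1N\,\mathbb E\Big|\mathbb E\Big[\sum_{i\le N}S(Z_i)\,\Big|\,\mathcal U\Big]\Big|^2=\mathbb E|\Pi S|^2 .
$$

**Proof.** The sum $\sum_i\Pi S(Z_i)$ is $\mathcal U$-measurable. It therefore suffices to show that the limit is zero for $R\in\ker\Pi$. The expression is at most $\mathbb E|R|^2$, so it suffices to treat a set with dense span in $\ker\Pi$.

Take $R=f(x)g(y)/q(x,y)$, where $f,g\in C_c$ have integral zero. These functions lie in $\ker\Pi$. If $F\in L^2(q)$ is orthogonal to all of them, then $\iint Ffg\,dx\,dy=0$ for all such $f,g$. Hence $F=F_1(x)+F_2(y)$ almost everywhere. Truncating $F_1$ and $F_2$ at $\pm j$ gives a sum that is bounded by $|F|$ and converges to $F$. Thus $F$ is in the range of $\Pi$, which proves density.

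Choose $\varrho\in C_c$ with integral one, and define the bounded kernel
$$
\Gamma(z,z')=\frac{f(x)\varrho(x')\,[g(y)\varrho(y')-g(y')\varrho(y)]}{q(z)q(z')}.
$$
The numerator changes sign when $y$ and $y'$ are exchanged. Therefore $\mathbb E[\Gamma(Z_i,Z_j)|\mathcal U]=0$ for $i\ne j$.

Also $\mathbb E\,\Gamma(z,Z_j)=R(z)$ and $\mathbb E\,\Gamma(Z_i,z')=0$. So $R(z)-\Gamma(z,z')$ is centered in each variable, and
$$
\sum_iR(Z_i)-\frac1{N-1}\sum_{i\ne j}\Gamma(Z_i,Z_j)
$$
has second moment $O(1)$. Its conditional expectation given $\mathcal U$ is that of $\sum_iR(Z_i)$, which finishes the proof. ∎

In equilibrium, Proposition 2.2 gives $\Pi S=S_0$. Hence
$$
I_{\rm unl}/N\to J:=\langle\psi,\tanh(B)\psi\rangle.\tag{B.1}
$$

### B.2 The barrier

**Proof of Theorem 4.1(b).** The upper bound is Theorem 3.1. Since $C_*\ge1$, it suffices to prove the lower bound for large $k$. Take $\kappa=1$ and $\tau=k$.

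For $a\ge1$, choose an even smooth $V$ with $V''\ge-1$, such that $V=-x^2/2$ on $[-a,a]$ and $V''=1$ outside $[-a-1,a+1]$. Put $Z_a=\int e^{-V}dx$. Fix a nonzero even $\psi\in C_c^\infty(-1,1)$ that is nonincreasing on $[0,\infty)$. Then
$$
J\le\|\psi\|^2\le C/Z_a .
$$

Fix a smooth, odd, nondecreasing $g$ with $g=1$ on $[1,\infty)$, and let $F=1-g(X)g(Y)\in[0,2]$. Then
$$
\mathbb EF^2\le2\,\mathbb EF\le2\int\big(1-g^2+\tau g'^2\big)d\nu\le C(1+\tau)/Z_a .
$$
As $F$ is symmetric, (2.3) gives
$$
Z_a\,\mathbb E[SF]=\frac12\int_0^\tau\int_{-1}^1\Lambda\psi\;P_tg\;P_{\tau-t}g\;e^{x^2/2}\,dx\,dt .
$$

Until it leaves $[-a,a]$, the particle solves $dX_t=X_tdt+\sqrt2\,dW_t$. Hence, as $a\to\infty$,
$$
P_tg(x)\to g_t(x):=\mathbb E\,g\big(e^tx+\sqrt{e^{2t}-1}\,\zeta\big),\qquad\zeta\sim\mathcal N(0,1).
$$
As $t\to\infty$, $g_t(x)\to g_\infty(x):=\mathbb E\operatorname{sign}(x+\zeta)$. Bounded convergence and integration by parts give
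$$
\lim_{\tau\to\infty}\lim_{a\to\infty}\frac{Z_a}\tau\,\mathbb E[SF]=\frac12\int\psi'\,(g_\infty^2)'\,e^{x^2/2}dx<0 .
$$
For every large $\tau$, and then $a$ large enough, it follows that
$$
\mathbb ES^2\ge\frac{\mathbb E[SF]^2}{\mathbb EF^2}\ge\frac{c\tau}{Z_a}\ge c'\tau J,
$$
with absolute constants $c,c'>0$. Now let $N\to\infty$ and use (B.1). ∎

### B.3 The harmonic trap

Take $\tau=1$, $V=\omega x^2/2$ and $X\sim\mathcal N(-v/\omega,1/\omega)$. This is the equilibrium law when $v=0$.

We treat the directions $\cos px$ and $\sin px$ together by taking $\psi=e^{ipx}$. Squared moduli then represent sums of the two informations. A lower bound on the ratio of the sums holds for at least one of the two directions.

Let $\omega\to0$ with $p$ and $v$ fixed. The innovation $Y-e^{-\omega}X$ converges in every $L^j$ to $\xi=\sqrt2W_1\sim\mathcal N(0,2)$. Likewise $\omega X_s\to-v$ and $Y-X\to v+\xi$. Given $(X,Y)$, the variable $X_s$ is Gaussian with mean
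$$
\frac{\sinh(\omega(1-s))X+\sinh(\omega s)Y}{\sinh\omega}=X+s(Y-X)+O(\omega^2)(|X|+|Y|),
$$
and its variance tends to $2s(1-s)$. Since $\Lambda\psi=(p^2+ip\omega x)\psi$, formula (2.3) gives $S=-\frac12e^{ipX}Q+o_{L^2}(1)$, where
$$
Q=E(1)-1+(p^2-ipv)\int_0^1E(s)\,ds,\qquad E(s)=e^{ips(v+\xi)-p^2s(1-s)}.\tag{B.2}
$$

**Proof of Theorem 4.1(a).** The upper bound is Theorem 3.1. For the lower bound, take $v=0$ and $b=p^2/2$.

We have $\mathbb E\,e^{ip(X_t-X_0)}\to e^{-p^2t}$ for every $t\ge0$. The spectral measure of $\psi$ for $\Lambda$ therefore converges weakly to $\delta_{p^2}$, and $J\to\tanh b$.

After multiplication by $e^{-ip\xi/2}$, the term $E(1)-1$ in (B.2) is imaginary and the integral is real. Hence
$$
\begin{aligned}
\lim_{\omega\to0}\mathbb E|S|^2&=\frac{1-e^{-2b}}2+b^2\int_0^1\!\!\int_0^1e^{-2b(s+s'-2ss')}\,ds\,ds'\\
&=e^{-b}\big(\sinh b+b\operatorname{Shi}b\big),
\end{aligned}
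$$
where $\operatorname{Shi}b=\int_0^bx^{-1}\sinh x\,dx$.

Four terms of the Taylor series give $\operatorname{Shi}3>4.966$. So at $b=3$ the limit exceeds $1.24$, while $\tanh3<1$. With (B.1), this proves (a).

The limiting loss per particle is $e^{-b}(b\operatorname{Shi}b-\sinh b\tanh b)$. It is asymptotic to $\frac29b^4$ as $b\to0$, as stated in Section 4. ∎

**Proof of Theorem 4.1(c).** Take $v=2\pi/p$. Writing $E(1)-1=\int_0^1E'(s)\,ds$ in (B.2), we find that, as $p\to0$,
$$
Q=\int_0^1(ip\xi+2p^2s)\,e^{2\pi is}e^{ips\xi-p^2s(1-s)}\,ds=\frac{p^2(2-\xi^2)}{2\pi i}+O_{L^2}(p^3).
$$
Thus $\lim_{\omega\to0}\mathbb E|S|^2\ge cp^4$ for small $p$.

Let $q$ be the Gaussian density of $(X,Y)$, and set $R_\omega=q^{-1}\partial_x\partial_y(e^{ipx}q)$. Integrating in either variable shows that $\Pi R_\omega=0$. As $\omega\to0$,
$$
\partial_y\log q\to-\xi/2,\qquad\partial_x\log q\to\xi/2,\qquad\partial_x\partial_y\log q\to1/2
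$$
in every $L^j$. Therefore
$$
R_\omega=\tfrac14e^{ipX}(2-\xi^2-2ip\xi)+o_{L^2}(1).
$$
Comparing the two expansions,
$$
\limsup_{\omega\to0}\mathbb E|\Pi S|^2\le\limsup_{\omega\to0}\mathbb E\Big|S+\frac{p^2}{\pi i}R_\omega\Big|^2\le Cp^6 .
$$
By Lemma B.1, the ratio of labeled to unlabeled information exceeds $c'p^{-2}$ when $\omega$ is small and $N$ is large. Letting $p\to0$ proves (c). ∎
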